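# One Extra Dimension Suffices for the Hypercube Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A list of side lengths with profits is an instance of the hypercube knapsack problem in every dimension. We show that there is a deterministic algorithm that, given $n$ items and $d$, packs into the $(d+1)$-dimensional unit cube at least the optimal profit for dimension $d$. It takes $O(n^2\log^c n)$ arithmetic operations, with constants independent of $d$. Hence the least dimension in which a list fits can be approximated within an additive one, which is best possible unless P = NP. The algorithm uses a finite table whose existence we prove without bounding its size.

## 1 Introduction

In the *orthogonal knapsack problem for hypercubes* we are given a dimension $d$ and a list $I$ of $n$ items with rational sizes $a_i\in(0,1]$ and profits $p_i>0$. A selection is *$d$-feasible* if axis-parallel hypercubes with these side lengths can be placed in $[0,1]^d$ with disjoint interiors. We write $\mathrm{OPT}_d(I)$ for the maximal profit of a $d$-feasible selection.

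Harren [1] gave a $(1+2^{-d}+\varepsilon)$-approximation, whose ratio improves with the dimension. The reason is that it takes either one very large cube or at least $2^d$ cubes to fill the bin almost completely. The running time, however, is polynomial only for fixed $d$. The same holds for the later approximation schemes for squares [2, 3] and for hypercubes [4, 5]. The near-linear scheme of Buchem, Deuker and Wiese [5], for instance, has a polylogarithmic factor whose exponent is exponential in $d$.

Unlike a list of cuboids, a list of hypercubes makes sense in all dimensions at once, and a $d$-feasible selection is also $(d+1)$-feasible. So the dimension is itself a resource. We ask how many additional dimensions an efficient algorithm needs to match the optimum when $d$ is part of the input.

**Our Contribution.** The answer is one. We show that there is an algorithm that packs a profit of at least $\mathrm{OPT}_d(I)$ into $[0,1]^{d+1}$ with $O(n^2\log^c n)$ arithmetic operations, for all $d$ simultaneously. It also yields an additive-one approximation of the least dimension in which all of $I$ fits. Neither result can be improved to zero additional dimensions unless P = NP, as packing squares into a square is NP-hard [6]. To our knowledge this form of resource augmentation has not been studied before.

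For fixed $d$ the result is easy, and the difficulty lies in the uniformity. An optimal packing may contain nearly $k^d$ items of size about $1/k$ for every $k$ up to $\Theta(d/\log d)$ [9]. Giving each $k$ its own layer in the new direction then takes height about $\ln d$. We prove that items which do not share layers in one of our two constructions must also exclude each other in every $d$-dimensional packing. The only loss in this dichotomy that does not tend to zero comes from the primes between roughly $d^{1/4}$ and $d^{1/3}$. They cost a height of about $\frac{\pi}{\sqrt6}\ln\frac43$, which is less than the available $\frac12$.

The constants are enormous, and one of them is not effective (see Lemma 10).

**Related Problems.** Resource augmentation usually enlarges the sides of the bin, as in the work of Bansal et al. [7] on bin packing. Growing dimension has been studied for online hypercube bin packing with bounded space. Epstein and van Stee [8] proved the upper bound $O(d/\log d)$ on the ratio, and Kohayakawa, Miyazawa and Wakabayashi [9] matched it. We take from [9] the idea of superimposing grids of different sizes and discarding a few atypical cells. Our upper bounds build on the conservative scales of Fekete and Schepers [10]. We also use linear grouping [11] and profit rounding [12].

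**Presentation of the Paper.** Section 2 contains preliminaries, and Section 3 treats two simple cases. Section 4 provides the upper bounds and the two constructions, which Section 5 combines into the algorithm. We conclude in Section 6. Two technical proofs and the running time are in the Appendix.

## 2 Notations and Preliminaries

We identify an item with its size and write $p(S)$ for the profit of a set $S$. The last coordinate of $[0,1]^{d+1}$ is the *height*. The *class* of an item $a$ is $k=\lfloor 1/a\rfloor$, and its *slack* is $1/a-k\in[0,1)$. For a set $S$, let $\alpha_k k^d$ be the number of its items of class $k$. An item of class $k$ has *weight* $k^{-(d+1)}$, so the weight of $S$ is $\sum_k\alpha_k/k$.

Throughout, $\varepsilon=1/1000$. We use two large absolute constants: a power of two $K_0$, chosen first, and $d_0$, chosen afterwards. By $o(1)$ we denote a quantity that these choices make as small as we like, uniformly in $d\ge d_0$.

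We use three standard facts.

- *Greedy selection.* Given item costs and a budget $W$, take items by non-increasing profit per cost until $W$ is first exceeded. The cost is at most $W$ plus that of one item, and the profit is at least that of any set of cost at most $W$.
- *NFDH* [7, 1]. Given items of size at most $\gamma$ and an $f$-dimensional box with sides at most 1, Next Fit Decreasing Height either packs all items or leaves a volume of at most $f\gamma$ empty.
- *Mertens' theorem* [13]. The sum of $1/q$ over the primes $q\le x$ is $\ln\ln x+\mathrm{const}+O(1/\ln x)$.

The next lemma is due to Fekete and Schepers [10]. We include the short proof.

**Lemma 1. Rescaling.** *Given a $d$-dimensional packing, assign to each box a new length in each coordinate. Suppose that in each coordinate, boxes with pairwise non-overlapping projections always have new lengths summing to at most $\Lambda$. Then the new boxes can be packed into $[0,\Lambda]^d$.*

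*Proof.* In each coordinate, let a box start at the largest total new length of a family of boxes whose projections do not overlap and lie to the left of its own. Two boxes that were separated in this coordinate remain separated. ∎

Assigning length 1 to the items of class $k$ shows that a $d$-feasible set contains at most $k^d$ of them.

**Lemma 2. Few Candidates.** *Given a set $J$ of items and integers $N\ge R\ge1$, we can find $J^*\subseteq J$ with $|J^*|\le4N^2/R$ and the following property. For every $S\subseteq J$ with $|S|\le N$ there are disjoint $S',X\subseteq J^*$ such that $S'$ arises from $S$ by replacing items with items that are no larger, $|X|\le R$, and $p(S')+p(X)\ge p(S)$.*

*Proof.* If $|J|\le N+R$, take $J^*=J$. Otherwise let $H$ consist of the $N+R$ most profitable items, and let $p^*$ be the least profit in $H$. Divide $(0,p^*]$ into $\lceil N/R\rceil$ equal bands. The set $J^*$ consists of $H$ and, for each band, the $N$ smallest items of $J\setminus H$ with profit in that band (all of them if there are fewer). Replace the items of $S\setminus H$ by the smallest items of their bands. This loses at most $Rp^*$, which any $R$ items of $H\setminus S$ make up for. ∎

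**The Largest Item.** An optimal solution contains at most one item $a_{\max}>\frac12$. We try all choices, including that there is none. Let $h=1-a_{\max}$, or $h=\frac12$ if there is none. We place $a_{\max}$ at the origin and discard all other items larger than $h$. If $n\le2^d$, all remaining items fit into distinct corners of the bin. So we assume $d<\log_2n$. In the following lemmas the choice of $a_{\max}$ is assumed to be correct.

## 3 Two Simple Cases

**Lemma 3. One Very Large Item.** *If $h\le100/\max\{d,d_0\}$, we can pack a profit of at least $\mathrm{OPT}_d(I)$ into $[0,1]^{d+1}$.*

*Proof.* The other items of an optimal solution have $d$-dimensional volume at most $1-(1-h)^d\le dh$. Greedy selection gives at least their profit with volume at most $2dh$. The $d$ congruent boxes
$$C_i=\{x\in[0,1]^d: x_i\ge1-h,\ x_j\le1-h\text{ for }j\ne i\}$$
overlap neither each other nor $[0,a_{\max}]^d$.

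We form layers over such a box. Let $s$ be the largest size not yet packed. The box holds a grid of cells of side $s$ with total volume at least $\frac h2(1-2h)^{d-1}\ge\frac h2e^{-400}$. Fill the cells with items in order of non-increasing size, as long as the size is at least $(1-\frac1{2d})s$. The layer has height $s\le h$.

A complete layer contains volume at least $\frac h4e^{-400}$, so there are $O(d)$ complete layers. The heights of the incomplete layers decrease geometrically and sum to at most $2dh$. The total height is therefore $O(dh)$, which is at most $d/2$ since $h\le100/d_0$. Hence the layers can be stacked into the $d$ columns $C_i\times[0,1]$. ∎

**Lemma 4. Bounded Dimension.** *If $d<d_0$ and $h>100/d_0$, we can pack a profit of at least $\mathrm{OPT}_d(I)$ into $[0,1]^{d+1}$.*

*Proof.* Let $\gamma=1/(10d_0)$. Apply Lemma 2 to the items of size in $(\gamma,h]$ with $N=\gamma^{-d}$ and $R=1$. Try the constantly many pairs $S',X$ for which $S'$ together with $a_{\max}$ is $d$-feasible. This can be checked in constant time, because all positions may be taken to be sums of sizes. These items are placed on the floor and stay below height $1-h$.

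The slab above height $1-h$ is still empty. Its half $x_1\le\frac12$ takes $X$. Select the items of size at most $\gamma$ greedily with volume budget 1, so that their volume is at most 2. NFDH packs them into at most six copies of $[\frac12,1]\times[0,1]^{d-1}$, since each copy but the last receives volume at least $0.4$. As $6\gamma\le h$, these layers fit into the other half of the slab. ∎

## 4 Useful Tools for Hypercube Packing

**Items with Little Slack.** We first show that classes with little slack exclude each other. Fix $\delta>0$ and a set $\mathcal K$ of classes. A set $S$ of items is *$\delta$-close* if each of its items has a class $k\in\mathcal K$ and slack at most $\delta k$.

For $k\in\mathcal K$, we call the points $i/k$ with $0\le i\le k$ the *$k$-points*, and the intervals between consecutive $k$-points the *$k$-cells*. The intervals $[i/k,\,i/k+\delta]$ are called *cracks*.

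**Lemma 5. Measure Bound.** *Let $\delta k\le\frac18$ for all $k\in\mathcal K$. Let $\mu$ be a probability measure on $[0,1+\delta]$ with density at most $\frac43$ that vanishes on all cracks. Suppose that for each $k\in\mathcal K$,*

1. *$|k\mu(J)-1|\le1/(2\sqrt k)$ for every interval $J\subseteq[0,1+\delta]$ of length $1/k$, and*
2. *$\sum_J(k\mu(J)-1)^2\le\chi k/2$, where $J$ runs over the $k$-cells.*

*Then every $\delta$-close, $d$-feasible set satisfies $\sum_k\alpha_k^2\le(1+\chi)^d$.*

*Proof.* Scale the packing by $1+\delta$ and shrink each item of class $k$ to size exactly $1/k$. Fix $k$ and put $\rho(J)=k\mu(J)\ge\frac12$. We claim that every family of non-overlapping intervals of length $1/k$ in $[0,1+\delta]$ satisfies
$$\sum_J\frac1{\rho(J)}=\sum_J\Big(2-\rho(J)+\frac{(\rho(J)-1)^2}{\rho(J)}\Big)\le k(1+\chi).\tag{1}$$

The family has at most $k$ members. If it has exactly $k$, then the $i$th member differs from the $i$th $k$-cell only inside cracks. Thus $\sum\rho(J)=k$, and (1) follows from condition 2.

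Suppose it has $k-r$ members with $r\ge1$. The uncovered length is $r/k+\delta$, so $\sum\rho(J)\ge k-\frac43(r+\frac18)$. By condition 1 the quadratic terms sum to at most $\frac12$. The left side of (1) is then at most $k-\frac23r+\frac16+\frac12\le k$.

For a cube $Q=J_1\times\dots\times J_d$ of class $k$, let $\rho(Q)=\prod_t\rho(J_t)$. Lemma 1 and (1) give $\sum_Q1/\rho(Q)\le k^d(1+\chi)^d$. Moreover $\sum_Q\rho(Q)=k^d\nu_k$, where $\nu_k$ is the product measure $\mu^d$ of the cubes of class $k$. By the Cauchy–Schwarz inequality, $\alpha_k^2\le(1+\chi)^d\nu_k$. Finally, $\sum_k\nu_k\le1$. ∎

**Lemma 6. A Common Divisor.** *Let $\mathcal K$ consist of multiples of $g$ that are at most $L$, and let $\delta\le\min\{g/(4L^2),\,1/(8L^{3/2})\}$. Then every $\delta$-close, $d$-feasible set satisfies $\sum_k\alpha_k^2\le1$.*

*Proof.* Consider the $k$-points of all $k\in\mathcal K$ together. Two distinct ones differ by at least $g/L^2\ge4\delta$. For consecutive points $x<y$, spread the mass $y-x$ uniformly over $[x+\delta,y]$. The density is at most $\frac43$, and every $k$-cell has mass $1/k$. Also $z-\delta\le\mu([0,z])\le z$ for all $z\in[0,1+\delta]$. Hence $|k\mu(J)-1|\le k\delta\le1/(8\sqrt k)$ for intervals $J$ of length $1/k$. Lemma 5 applies with $\chi=0$. ∎

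Consecutive classes have no common divisor, but their grids drift apart slowly. This also yields a suitable measure, as we show in Appendix 7.1.

**Lemma 7. Consecutive Classes.** *There is an absolute constant $C$ with the following property. Let $\mathcal K=\{L,\dots,L+m-1\}$, where*
$$2\le m\le L^{1/4}/C,\qquad m\delta L\le\tfrac18,\qquad C\,m^6(\delta L^2+m)\,d\le L^3 .$$
*Then every $\delta$-close, $d$-feasible set satisfies $\sum_k\alpha_k^2\le3$.*

**Items with Enough Slack.** We now give two ways for different classes to share layers. They use only $d_2=\lceil d/2\rceil$ horizontal coordinates.

**Lemma 8. Sharing Layers.** *Let $m\ge50$ be an integer and let $m^2\max\{1/K,\sqrt{K/d}\}\le\theta<1$. Then $[0,1]^{d_2}\times[0,4/m]$ holds, for all $k\in[K,2K)$ simultaneously, at least $\frac32k^{d_2}$ cubes of size $1/(k+\theta)$.*

*Proof.* Let $\Delta=\lfloor\theta K/m\rfloor\ge\theta K/(2m)$. Cut $[K,2K)$ into blocks of $\Delta m$ consecutive classes, the last possibly shorter. Split each block into its residue classes modulo $\Delta$. This gives at most $K/m+\Delta\le2K/m$ progressions. Each receives two identical layers of height $1/K$. It remains to pack $\frac34k^{d_2}$ cubes for every member $k$ of a progression into $[0,1]^{d_2}$.

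Let $k_0$ be the least member and $z=1/(k_0+\theta)$. For a member $k$, take $k$ intervals of length $1/(k+\theta)$. The first starts at 0 and so lies in $[0,z]$. The other $k-1$ are consecutive and end at 1. They start at $(1+\theta)/(k+\theta)$, which is at least $z$ because $k\le(1+\theta)k_0$. Products of these intervals form a grid of $k^{d_2}$ cubes.

For a grid cube, let $Y$ be the number of coordinates in which it uses the first interval. For a random cube, $Y$ has mean $d_2/k$ and variance at most $d_2/K$. Keep the cubes with $|Y-d_2/k|\le2\sqrt{d_2/K}$. By Chebyshev's inequality these are at least three quarters.

The means of two members differ by at least
$$\frac{d_2\Delta}{4K^2}\ge\frac{d_2\,\theta}{8mK}\ge\frac m{12}\sqrt{d_2/K}>4\sqrt{d_2/K}.$$
So kept cubes of different members have different values of $Y$. In some coordinate one of them lies in $[0,z]$ and the other in $[z,1]$. ∎

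For primes much less slack is enough. Put $M_q=\lfloor q^{2+\varepsilon}\rfloor$ and $s_q=(1-1/M_q)/q$.

**Lemma 9. Prime Grids.** *Let $d\ge d_0$. Then $[0,1]^{d_2}\times[0,0.01]$ holds, for all primes $q\in[\sqrt{K_0},\,d^{1/4-\varepsilon}]$ simultaneously, at least $\frac32q^{d_2}$ cubes of size $s_q$.*

*Proof.* Index the cubes $\prod_t[(x_t-1)s_q,\,x_ts_q]$ by $x\in\{1,\dots,q\}^{d_2}$. Call $x$ *typical* if, for every $a\in\{1,\dots,q\}$, the number of coordinates with $x_t\le a$ is within $d^{1/2+\varepsilon}$ of $ad_2/q$. By Hoeffding's inequality, the atypical fraction is at most $2q\exp(-2d^{2\varepsilon})\le\frac14$.

For primes $q'<q$, define integers $a,b$ by $aq-bq'=1$ and $1\le a<q'$. Then $1\le b<q$ and $a/q'-b/q=1/(qq')$. We say that $q'$ *obstructs* $q$ if $aq<2M_{q'}$. If it does not, then
$$a\,s_{q'}\le\frac a{q'}-\frac2{qq'}=\frac bq-\frac1{qq'}\le b\,s_q .$$
Let $x$ be typical for $q'$ and $y$ typical for $q$. Since $d_2/(qq')>2d^{1/2+\varepsilon}$, more coordinates satisfy $x_t\le a$ than $y_t\le b$. Some coordinate therefore has $x_t\le a$ and $y_t>b$, and it separates the two cubes.

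Each prime $q$ receives two layers of its typical cubes within a vertical interval of length $2/q$. This interval only has to avoid those of the primes that obstruct $q$. In Appendix 7.2 we show that the reciprocals of these primes sum to less than $0.002$. Process the primes in increasing order. An obstructing prime $q'$ forbids an interval of starting heights of length at most $4/q'$. So some starting height in $[0,0.008]$ is available. ∎

## 5 Hypercube Knapsack Packing in High Dimension

In this section $d\ge d_0$ and $h>100/d$.

**Outline.** We divide the items other than $a_{\max}$ into four kinds. *Large* items go to the lower half of the bin, except for a few that go to a reserved corner of the upper half. *Loose* and *prime* items have enough slack for Lemmas 8 and 9. All other items are *tight*. We show that an optimal solution contains so few tight items that they fit into height $0.45$.

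**Separation.** An item is *large* if its class is less than $K_0$. Every other class lies in a *range* $[K,2K)$, where $K\ge K_0$ is a power of two. For $K\le d/K_0$ let
$$m_K=\big\lfloor\min\{K,d/K\}^{\varepsilon/4}\big\rfloor,\qquad\theta_K=\frac{m_K^2}{\min\{K,\lfloor\sqrt{d/K}\rfloor\}} .$$
Then $m_K\ge50$ and $m_K\theta_K=o(1)$. Summing two geometric series gives $\sum_Km_K^{-1/2}=o(1)$. Moreover $m_K\le\min\{K^{\varepsilon/4},d^{\varepsilon/8}\}$ and
$$\theta_KK\le2m_K^2\max\{1,\sqrt{K^3/d}\}.\tag{2}$$
If $d^{1/3}<K\le d^{1/3+\varepsilon}$, then $\sqrt{K^3/d}\le d^{3\varepsilon/2}\le K^{9\varepsilon/2}$. Hence
$$\theta_K/K\le2K^{5\varepsilon-2}\qquad\text{for all }K\le d^{1/3+\varepsilon}.\tag{3}$$

A class $k$ *belongs to* a prime $q$ if $k=uq$ with an integer $u\le q^{\varepsilon/4}$. There is at most one such prime, and $q\ge\sqrt k$. An item in the range $[K,2K)$ is

- *loose* if $K\le d/K_0$ and its slack is at least $\theta_K$;
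- *prime* if it is not loose, its slack is at least $1/(16K)$, and its class belongs to a prime $q\le d^{1/4-\varepsilon}$;
- *tight* otherwise.

**Bundles.** We use the first $d_1=\lfloor d/2\rfloor$ coordinates to avoid obstacles. For class $k$, cut $[0,1]^{d_1}$ into $k^{d_1}$ equal cells. A *bundle* is a set of items of class $k$ in distinct cells, each pushed into the upper corner of its cell. In the other $d_2+1$ coordinates they all lie in one common cube, the *slot* of the bundle. Bundles with non-overlapping slots do not overlap.

Let $j=20+\log_2K_0$. A cell is *free* if, in one of the coordinates $j+1,\dots,d_1$, its index is among the top $\max\{1,\lfloor hk\rfloor\}$. In that coordinate an item of size at most $h$ lies in $[1-h,1]$, so it avoids $a_{\max}$. The fraction of cells that are not free is at most
$$(1-h/2)^{d_1-j}\le e^{-hd/5}\le e^{-20}.\tag{4}$$

The *reserve* is the part of the bin above height $\frac12$ in which the first 20 coordinates are at most $\frac12$. At most a fraction $(2/3)^{20}$ of the cells overlap $[0,\frac12]^{20}$ in these coordinates. For items that are not large we use only free cells that do not overlap it. Each such bundle can take at least $0.99k^{d_1}$ items, and it avoids both $a_{\max}$ and the reserve.

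**Lemma 10. Large Items.** *Using only the lower half of the bin and the reserve, and avoiding $a_{\max}$, we can pack large items with at least the profit of the large items of an optimal solution.*

*Proof.* We may assume $h>1/K_0$, since otherwise there are no large items. Let $\eta=3^{-j}/10$.

*The reserve.* Halving the coordinates $21,\dots,j$ cuts the reserve into $K_0$ parts, and each class $k<K_0$ gets its own. At least a fraction $3^{-j}$ of its cells lie in this part, and at least half of these are free. With one layer of $k^{d_2}$ slots, the part holds $5\eta k^d$ arbitrary items of class $k$.

*Rounding.* Apply Lemma 2 to class $k$ with $N=k^d$ and $R=\lceil\eta k^d\rceil$. For the class-$k$ items of the optimal solution it gives sets $S'_k,X_k\subseteq J^*_k$, and $\bigcup_kS'_k$ is $d$-feasible. Sort $J_k^*$ by non-increasing size. Mark every $B$th item and the last one, where $B=\lceil\eta^2k^d\rceil$. At most $4/\eta^3+1$ items are marked.

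In the same order, cut $S'_k$ into groups of $R$ items, of which at most $1/\eta$ are complete. For the $i$th complete group, let $t_{k,i}$ be the size of the first marked item that does not precede the last item of the group. Then all items of group $i$ have size at least $t_{k,i}$. All but at most $B$ items of group $i+1$ have size at most $t_{k,i}$.

*Patterns.* The *pattern* of a list $(t_{k,i})$ consists of its index set and the set of non-negative integer vectors $z$ with $\sum z_{k,i}t_{k,i}\le1$. The list has at most $K_0/\eta$ entries, each larger than $1/K_0$. So there are only finitely many patterns, independently of $d$.

A *realization* of the list in dimension $f$ is a packing into $[0,1]^f$ with at least $\eta k^f$ cubes of size $t_{k,i}$ for each pair $(k,i)$. By Lemma 1, a realization of one list yields a realization of every list with the same pattern. For each pattern that has a realization in some dimension, fix one and store the left-to-right relations of its cubes in a table. We choose $d_0$ at least twice as large as all dimensions in this finite table.

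*Packing.* The list obtained from the optimal solution has a realization in dimension $d$, so its pattern is in the table. Extend the stored realization to dimension $d_2$ by taking, for class $k$, the product with the standard $k$-grid. This gives at least $\eta k^{d_2}$ slots of size $t_{k,i}$, which we put on the floor, below height $\frac12$. Their bundles use all free cells.

By (4) and $h>1/K_0$, these slots offer at least $(1-\eta^2)\eta k^d$ places of size $t_{k,i}$. They take all but at most $B+\eta^3k^d+1$ items of group $i+1$. In total at most $2\eta k^d$ items are left over in this way. Together with the first group and $X_k$, at most $5\eta k^d$ items remain, and they fit into the reserve.

The algorithm tries the constantly many lists of marked sizes whose pattern is in the table. For each it computes a most profitable assignment of items to places. ∎

It remains to pack the other three kinds into the upper half. We first bound their weight.

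**Lemma 11. The Multiples of a Prime.** *Let $S$ be $d$-feasible and let $q$ be a prime. The items of $S$ that are not loose, lie in ranges with $K\le d^{1/3+\varepsilon}$, and have a class belonging to $q$ have weight at most $\pi/(\sqrt6\,q)$.*

*Proof.* If there are such items, then $q\ge\sqrt{K_0}$. By (3) they are $\delta$-close for $\delta=8q^{5\varepsilon-2}$. Lemma 6 with $g=q$ and $L=q^{1+\varepsilon/4}$ gives $\sum_u\alpha_{uq}^2\le1$. By the Cauchy–Schwarz inequality,
$$\sum_u\frac{\alpha_{uq}}{uq}\le\frac1q\Big(\sum_u u^{-2}\Big)^{1/2}\le\frac{\pi}{\sqrt6\,q}.\qquad∎$$

**Lemma 12. Tight Items.** *The tight items of a $d$-feasible set have weight at most $0.39$.*

*Proof.* We distinguish five cases. In each, the numbers $\alpha_k$ count only the items under consideration.

*Case 1: $K>d/K_0$.* An item $a$ of class $k$ has weight at most $\frac1k(1+\frac1k)^da^d\le K_0e^{K_0}a^d/d$. The total volume is at most 1, so these items have weight $o(1)$.

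*Case 2: $d^{1/3+\varepsilon}<K\le d/K_0$.* Let $m=m_K$, $\delta=\theta_K/K$ and $y=K^3/d\ge d^{3\varepsilon}$. Cover the range by at most $2K/m$ windows $\{L,\dots,L+m-1\}$ with $K\le L<2K$. We have $m\delta L=o(1)$. By (2),
$$\frac{m^6(\delta L^2+m)\,d}{L^3}\le\frac{9m^8}{\sqrt y}\le9d^{-\varepsilon/2}.$$
So Lemma 7 applies, and each window has $\sum\alpha_k\le\sqrt{3m}$. The range has weight $O(m_K^{-1/2})$, and the sum over these ranges is $o(1)$.

In the remaining cases $K\le d^{1/3+\varepsilon}$.

*Case 3: the slack is less than $1/(16K)$.* Lemma 6 with $g=1$, $L=2K$ and $\delta=1/(16K^2)$ gives $\sum\alpha_k\le\sqrt K$. The range has weight at most $K^{-1/2}$, and the sum is $o(1)$.

*Case 4: the class $k$ belongs to no prime.* Then $k$ has a divisor $g$ with $K^{1/10}\le g\le G:=(2K)^{1-\varepsilon/5}$. Indeed, if its largest prime factor $q$ is at least $k^{1/10}$, take $g=q$ and note that $k>q^{1+\varepsilon/4}$. Otherwise multiply prime factors of $k$ until the product first reaches $k^{1/10}$.

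For each such $g$, Lemma 6 applies with $L=2K$ and $\delta=\theta_K/K$, by (3). So the multiples of $g$ have $\sum\alpha_k\le\sqrt{2K/g}$. The range has weight at most
$$\frac1K\sum_{g\le G}\sqrt{2K/g}=O(K^{-\varepsilon/10}),$$
and the sum is again $o(1)$.

*Case 5: all other tight items.* Their classes belong to primes $q$ with $d^{1/4-\varepsilon}<q<2d^{1/3+\varepsilon}$. By Lemma 11 and Mertens' theorem their weight is at most
$$\frac\pi{\sqrt6}\ln\frac{1/3+\varepsilon}{1/4-\varepsilon}+o(1)<0.38+o(1).\qquad∎$$

**Lemma 13. The Upper Half.** *Above height $\frac12$, avoiding $a_{\max}$ and the reserve, we can pack loose, prime and tight items with at least the profit of the items of these kinds in an optimal solution.*

*Proof.* *Loose items.* Select the $k^d$ most profitable loose items of each class $k$, or all of them if there are fewer. They form at most $k^{d_2}/0.99+1\le\frac32k^{d_2}$ bundles, with slots of size $1/(k+\theta_K)$. By Lemma 8, all these slots fit into height $\sum_K4/m_K\le0.01$.

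*Prime items.* For each $q$, select greedily among the prime items whose class belongs to $q$, with weight budget $1.29/q$. By Lemma 11 this yields enough profit, and the selected weight is at most $1.3/q$.

An item of class $k=uq$ with slack $\theta\ge1/(16K)$ has size $\frac1k(1-\frac\theta{k+\theta})$. Here $\frac\theta{k+\theta}\ge\frac1{32k^2}\ge\frac1{M_q}$, so the size is at most $s_q/u$. A cube of size $s_q$ therefore provides $u^{d_2+1}$ slots for this class. If $n_u$ items of class $uq$ are selected, the number of cubes needed is at most
$$\sum_{u\le q^{\varepsilon/4}}\Big(\frac{n_u}{0.99\,u^{d+1}q^{d_1}}+2\Big)\le\frac{1.3}{0.99}\,q^{d_2}+2q^{\varepsilon/4}\le\frac32q^{d_2}.$$
By Lemma 9, all these cubes fit into height $0.01$.

*Tight items.* Select greedily with weight budget $0.39$. By Lemma 12 this yields enough profit, and the selected weight is at most $0.4$. A square of side $1/k$ in the last two coordinates carries $k^{d_2-1}$ slots for class $k$, and hence at least $0.99k^{d-1}$ items. The squares needed have total area at most
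$$\frac{0.4}{0.99}+\sum_{k\ge K_0}\frac2{k^2}\le0.41 .$$
NFDH packs them into a rectangle of width 1 and height $0.45$.

The three parts together have height at most $0.47$. ∎

Algorithm 1 summarizes the procedure.

> **Algorithm 1: packing with one extra dimension**
>
> **for** every choice of $a_{\max}>\frac12$, and for the choice of none, **do**
>
> - set $h$ and discard the other items larger than $h$;
> - **if** $n\le2^d$, use the corners of the bin;
> - **else if** $h\le100/\max\{d,d_0\}$, use Lemma 3;
> - **else if** $d<d_0$, use Lemma 4;
> - **else** combine Lemmas 10 and 13.
>
> **output** the most profitable packing found.

Every choice produces a feasible packing, and the correct choice attains $\mathrm{OPT}_d(I)$. Together with the operation count in Appendix 7.3, this proves our main result.

**Theorem 1.** *There is a deterministic algorithm that, given $d\ge1$ and a list $I$ of $n$ hypercube items, packs a selection of profit at least $\mathrm{OPT}_d(I)$ into $[0,1]^{d+1}$. It performs $O(n^2\log^cn)$ arithmetic operations on numbers of polynomial length, where $c$ and the implied constant do not depend on $d$.*

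Let $\dim(I)$ be the least $d\ge1$ for which all of $I$ is $d$-feasible. For $n\ge2$ it is finite exactly if the two largest sizes sum to at most 1, and then it is at most $\lceil\log_2n\rceil$.

**Theorem 2.** *If $\dim(I)$ is finite, a packing of $I$ in dimension at most $\dim(I)+1$ can be found in polynomial time. In particular, $\dim(I)$ can be approximated within the factor $\frac32$. Unless P = NP, neither the additive term nor the factor can be reduced.*

*Proof.* Check directly whether $\dim(I)=1$. Otherwise run Algorithm 1 with unit profits for $d=2,3,\dots$ until it packs all items. Any better guarantee would decide whether $\dim(I)\le2$, which is NP-hard [6]. ∎

## 6 Conclusion and Future Work

One additional dimension allows a polynomial-time algorithm to match the exact optimum of the hypercube knapsack problem, uniformly in $d$.

Two questions remain. First, the table in Lemma 10 is finite, but we have no bound on the dimensions in it. Such a bound would make $d_0$, and with it the algorithm, explicit. Second, we do not know what is possible without the extra dimension. Is there a constant-factor approximation whose running time is polynomial in both $n$ and $d$?

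## 7 Appendix

### 7.1 Consecutive Classes

We prove Lemma 7. All implied constants are absolute. Let
$$D=\bigcup_{k\in\mathcal K}\ \bigcup_{i\in\mathbb Z}\,[i/k,\;i/k+\delta],\qquad u(z)=L\,\big|D\cap[z,z+1/L]\big|,\qquad\sigma=m/L^2 .$$
Then $u\le2m\delta L\le\frac14$, and $\delta k\le\frac18$ for all $k\in\mathcal K$. Spread the mass $1/L$ uniformly over the part of each $L$-cell outside $D$. On the cell starting at $i/L$, the resulting measure $\mu$ has density $1/(1-u(i/L))\le\frac43$ outside $D$.

**All Intervals.** We have $0\le1/L-1/k\le\sigma$. So translating the cracks of class $k$ by $1/L$ has the same effect as translating them by at most $\sigma$. Consequently $D$ and $D+1/L$ differ by measure at most $4m\sigma$ in any interval of length $1/L$. It follows that
$$|u(z)-u(z')|\le4m^2/L\qquad\text{whenever }|z-z'|\le1/L .$$

Let $J=[z,z+1/k]\subseteq[0,1+\delta]$. The density on $J\setminus D$ is $(1+O(m^2/L))/(1-u(z))$, and $|J\setminus D|=(1-u(z))/L+O(\sigma)$. Therefore
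$$k\mu(J)=1+O(m^2/L).\tag{5}$$
For large $C$, this gives condition 1 of Lemma 5.

**Collisions.** For $k\ne l$ in $\mathcal K$, say that the points $i/k$ and $i'/l$ *collide* if their distance is at most $\delta+\sigma$. Then $|il-i'k|\le4(\delta L^2+m)$. Each value of $il-i'k$ is a multiple of $g=\gcd(k,l)\le m$ and is attained at most $g+1$ times. Summing over the pairs $k,l$, the number of collisions is
$$E=O\big(m^2(\delta L^2+m)\big).$$

Call a closed cell *clean* if it contains no point that takes part in a collision. The lengths of all cells differ by at most $\sigma$. If a $k$-cell contained no $l$-point, or two of them, its left endpoint would be within $\sigma$ of an $l$-point. So a clean $k$-cell contains exactly one $l$-point for each $l\ne k$.

The cracks of these points and of the left endpoint are disjoint and lie inside the cell. No other crack overlaps the cell. Hence $D$ meets a clean cell in measure exactly $m\delta$.

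**The Cells.** Suppose that a $k$-cell $J$ is clean and overlaps only clean $L$-cells. Then $k\mu(J)$ equals
$$\rho_0=\frac{1-m\delta k}{1-m\delta L}=1+O(m/L).$$
This covers all but $O(E)$ of the $k$-cells. The mean of $k\mu(J)$ over all $k$-cells is 1, and the mean minimizes the sum of squared deviations. With (5) we obtain
$$\sum_J(k\mu(J)-1)^2\le\sum_J(k\mu(J)-\rho_0)^2=O(Em^4/L^2).$$
So condition 2 of Lemma 5 holds with $\chi=O(m^6(\delta L^2+m)/L^3)$. For large $C$ this is at most $1/d$, and then $(1+\chi)^d\le3$. ∎

### 7.2 Obstructing Primes

Let $q\ge\sqrt{K_0}$ be prime. We bound the sum of $1/q'$ over the primes $q'\in[\sqrt{K_0},q)$ that obstruct $q$. By Mertens' theorem, those with $q'>q^{1-\varepsilon}$ contribute at most $-\ln(1-\varepsilon)+o(1)$.

Now consider the obstructing primes in $[P,2P)$, where $P\le q^{1-\varepsilon}$ is a power of two. Each divides $aq-1$ for some $a$ with
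$$1\le a<\min\{q,\;2(2P)^{2+\varepsilon}/q\}.$$
Each also exceeds $q^{1/3}$, because $q<2M_{q'}$. Since $0<aq-1<q^2$, at most five such primes occur for each $a$. They therefore contribute $O(P^{1+\varepsilon}/q)$, and summing over $P$ gives $O(q^{-\varepsilon^2})=o(1)$. The total is less than $0.002$. ∎

### 7.3 Running Time

There are at most $n+1$ choices of $a_{\max}$. If $n\le2^d$, only the first $\lceil\log_2n\rceil$ coordinates are used, and the others are zero and need not be written. Otherwise $d<\log_2n$. The greedy selections, NFDH, and Lemmas 2 to 4 then take $n\log^{O(1)}n$ operations.

In Lemma 10 the places have only constantly many different sizes. A most profitable assignment is found by the matroid greedy algorithm: scan the items by non-increasing profit and put each into the smallest remaining place of its class that fits.

Cells and slots are generated only when needed, in lexicographic order of their index vectors. The next one can be found with $d^{O(1)}$ operations:

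- For the cells of a bundle, the admissible values of the next index form an interval.
- In Lemma 8 we have $k\le2d$, and a prefix is extendable if a single count can still reach its prescribed interval.
- In Lemma 9 we have $q\le d$, and a prefix is extendable if there is a non-decreasing sequence of $q$ counts in prescribed intervals. A greedy scan decides this.

The vertical intervals in Lemma 9 also take $d^{O(1)}$ operations. Hence each choice of $a_{\max}$ costs $n\log^{O(1)}n$ operations. ∎
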